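# The sensitivity of reweighted least squares for median regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Median regression is often computed by iteratively reweighted least squares, and it has been proposed to make this method private by adding Laplace noise to its last iterate. In this paper, we ask how far one record can move an iterate. With a ridge penalty and smoothing constant $e$, the limit of the iteration has sensitivity $O(1/(ne))$, but the intermediate iterates are shown to be exponentially more sensitive. Without covariates, the worst-case coefficient of $1/n$ is $\exp(e^{-2/3+o(1)})$. With $d$ covariates it is at most $\exp(e^{-1+o(1)})$, and for $d\ge4$ it is at least $\exp(e^{-1+7/(d+5)})$, so the exponent $1$ is optimal as $d$ grows. The last bound is obtained by making the iteration run a counter. It follows that the proposed method is not differentially private. Noise of the proposed order does suffice after an explicit number of iterations.

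**keywords**: median regression, differential privacy, $l_1$ sensitivity, iteratively reweighted least squares

## 1 Introduction

A convenient way to protect the individuals in a dataset is to run an existing fitting routine and perturb its answer. The noise must then cover the sensitivity of the point that the routine actually returns. This sensitivity is of order $1/n$ for exact minimizers of strongly convex objectives with Lipschitz losses [2], and for gradient methods on smooth problems of this kind [7].

The classical routine for median regression is the reweighting method of [11], which extends the iteration of [14]. Denote a dataset of $n$ records by $(x_i,y_i)$, where $x_i\in\mathbb R^d$, $\|x_i\|_1\le1$ and $|y_i|\le B$. For $\omega=(\mu,\beta)$, let $r_i(\omega)=\mu+x_i^{\mathrm T}\beta-y_i$. Given a regularization parameter $\lambda>0$ and a smoothing constant $e>0$, set $\omega(0)=0$ and

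$$
\omega(t+1)=\operatorname*{argmin}_{\omega}\ \frac1n\sum_{i=1}^n\frac{r_i(\omega)^2}{|r_i(\omega(t))|+e}+\frac\lambda2\beta^{\mathrm T}\beta. \tag{1}
$$

Chen, Miao and Tang [3, Algorithm 2] release $\omega(t)$ plus Laplace noise. Their privacy theorem [3, Theorem 3.3] rests on the sensitivity bound

$$
\frac{8(\sqrt{dv}+B)}{ne\,\min\left\{\frac{2}{2(\sqrt{dv}+B)+e},\lambda\right\}}, \tag{2}
$$

where $v$ bounds $\beta^{\mathrm T}\beta$. This bound does not depend on $t$. Its derivation gives the $n-1$ unchanged records the same weights in both datasets, although after one step all weights depend on the changed record. We ask how large this feedback can be, and show that it can be exponential.

Several earlier works are close to this question. [10] avoids it by adding noise at every iteration. [4] and [5] study recursions for the influence functions of reweighted estimators. [1] proves that Nesterov's accelerated method is exponentially unstable on specially constructed smooth convex losses, and [12] proves that mirror descent can amplify a perturbation of its starting point exponentially. Here the loss and the method are both fixed, there is no momentum or step size, and only bounded data may be chosen. Moreover, (1) converges linearly, so the amplification must end, and the main problem is how long it can last. To our knowledge, no superpolynomial lower bound was known for (1).

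## 2 Backgrounds and definitions

Two datasets of size $n$ are neighbouring if they differ in one record.

**Definition 2.1.** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(D)\in S)\le\exp(\epsilon)\Pr(\mathcal A(D')\in S)+\delta$ for all events $S$ and all neighbouring $D,D'$.

**Definition 2.2.** The $l_1$ sensitivity $\Delta_n(t)$ is the supremum of $\|\omega_D(t)-\omega_{D'}(t)\|_1$ over neighbouring datasets of size $n$. The amplification factors are

$$
\Gamma_d(t)=\sup_{n\ge1}\frac{n\Delta_n(t)}{e},\qquad \Gamma_d=\sup_{t\ge1}\Gamma_d(t).
$$

Thus $e\Gamma_d/n$ is the best possible bound of the form (2). Appending zero covariates shows that these quantities are nondecreasing in $d$. The following lemma is Theorem 3.6 of [6].

**Lemma 2.1.** *If a statistic has $l_1$ sensitivity at most $\Delta$, then adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to its coordinates is $(\epsilon,0)$-differentially private.*

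Throughout, assume $e\le B/2$ and $\lambda B\le1$, and put

$$
M=\frac Be,\qquad R=\frac{\sqrt{B/\lambda}}{e},\qquad \kappa=\frac{\lambda e}{2}.
$$

Then $2\le M\le R$, $M/\kappa=2R^2$ and $R^{-2}\le\kappa\le1/(2M)$. For fixed $B$ and $\lambda$, both $M$ and $R$ are of order $1/e$.

Unless stated otherwise, lemmas and proofs measure $y$ and $\omega$ in units of $e$, so that $|y|\le M$. Let $w(r)=1/(1+|r|)$ and $\tilde x=(1,x)$. Then $\omega(t+1)$ is the unique solution of

$$
\mathbb E\,[\,w(r)\,r^+\,\tilde x\,]+\kappa\,(0,\beta(t+1))=0. \tag{3}
$$

Here $\mathbb E$ averages over the records, and $r,r^+$ are the residuals at $\omega(t),\omega(t+1)$. Equation (3) defines iterates $\omega_P(t)$ for every finitely supported probability measure $P$ on records.

**Lemma 2.2.** *For any two such measures, $\|\omega_P(t)-\omega_{P'}(t)\|_1\le\Gamma_d(t)\,\mathrm{TV}(P,P')$.*

*Proof.* If all masses are multiples of $1/n$, the corresponding datasets are joined by $n\,\mathrm{TV}(P,P')$ replacements, and the triangle inequality applies. The general case follows because the iterates are continuous in the masses. ∎

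## 3 Algorithms

In this section, we first bound the sensitivity from above and calibrate the noise. We then treat the model without covariates, and finally show that the general upper bound is nearly attained.

### 3.1 Algorithm A: reweighting with output noise

Iteration (1) is a majorization-minimization method [8] for

$$
L(\omega)=\mathbb E\rho(r)+\frac\kappa2\|\beta\|_2^2,\qquad \rho(r)=|r|-\log(1+|r|).
$$

We have $\rho'(r)=rw(r)$ and $\rho''=w^2$. The function $L$ is strictly convex and coercive, so it has a unique minimizer $\omega^*$. Denote

$$
s_t=\omega(t+1)-\omega(t),\qquad \gamma_t=L(\omega(t))-L(\omega^*),
$$

$$
A_t=\mathbb E[w(r)\tilde x\tilde x^{\mathrm T}]+\kappa\,\mathrm{diag}(0,I_d),\qquad \|v\|_{(t)}^2=v^{\mathrm T}A_tv.
$$

By (3), $A_ts_t=-\nabla L(\omega(t))$. Linear convergence of such iterations is classical [13]. We need it with constants that do not depend on the data.

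**Lemma 3.1.** *At every iterate and at $\omega^*$, every possible record has $w(r)\ge1/(7R)$. Moreover, $A_t\succeq I/(21R^2)$, $\gamma_{t+1}\le\gamma_t-\frac12\|s_t\|_{(t)}^2$, and*

$$
\|s_t\|_2\le7R^{3/2}\exp\Big(-\frac t{28R}\Big),\qquad \|\omega(t)-\omega^*\|_2\le46R^{5/2}\exp\Big(-\frac t{28R}\Big).
$$

*Proof.* Since $u\mapsto\rho(\sqrt u)$ is concave, $\rho(r^+)\le\rho(r)+\frac12w(r)((r^+)^2-r^2)$. Hence

$$
\gamma_{t+1}\le\gamma_t+\nabla L(\omega(t))^{\mathrm T}s_t+\tfrac12\|s_t\|_{(t)}^2=\gamma_t-\tfrac12\|s_t\|_{(t)}^2 .
$$

At the iterates and at $\omega^*$ we therefore have $L\le L(0)\le M$, which gives $\|\beta\|_2\le2R$. The intercept is zero or a weighted mean of the values $y-x^{\mathrm T}\beta$, so $|\mu|\le3R$. Thus $|r|\le6R$ and $w(r)\ge1/(7R)$.

For $v=(v_0,v_1)\in\mathbb R\times\mathbb R^d$, we have $v_0^2\le2(\tilde x^{\mathrm T}v)^2+2\|v_1\|_2^2$, and so

$$
\|v\|_2^2\le3\,\mathbb E(\tilde x^{\mathrm T}v)^2+3\|v_1\|_2^2. \tag{4}
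$$

Together with $\kappa\ge R^{-2}$, this gives the bound on $A_t$.

Checking equal and opposite signs separately shows that

$$
(\rho'(r)-\rho'(r'))(r-r')\ge w(r)w(r')(r-r')^2. \tag{5}
$$

With $v=\omega(t)-\omega^*$, it follows that

$$
\frac{\|v\|_{(t)}^2}{7R}\le\nabla L(\omega(t))^{\mathrm T}v\le\|s_t\|_{(t)}\|v\|_{(t)}.
$$

So $\|v\|_{(t)}\le7R\|s_t\|_{(t)}$, and convexity gives $\gamma_t\le7R\|s_t\|_{(t)}^2$. Therefore $\gamma_{t+1}\le(1-\frac1{14R})\gamma_t$ and $\|s_t\|_{(t)}^2\le2\gamma_t\le2R\exp(-\frac t{14R})$. The bound on $A_t$ converts these estimates to the Euclidean norm. ∎

**Algorithm A:**

> **Inputs:** the dataset and parameters $\epsilon,\lambda,e$.
>
> Run (1) for exactly $N_0=\lceil28R\log(nR)\rceil$ iterations.
>
> **Output** $\omega(N_0)+U$, where the coordinates of $U$ are independent $\mathrm{Lap}\big(508\sqrt{d+1}\,B/(n\lambda e\epsilon)\big)$ variables.

**Theorem 3.1.** *Algorithm A is $(\epsilon,0)$-differentially private.*

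*Proof.* We follow the argument of [2]. Let $L,\bar L$ belong to neighbouring datasets, with minimizers $\omega^*,\bar\omega^*$, and let $v=\bar\omega^*-\omega^*$. By (4), (5) and $|\rho'|\le1$,

$$
\frac{\|v\|_2^2}{147R^2}\le\nabla L(\bar\omega^*)^{\mathrm T}v=\nabla(L-\bar L)(\bar\omega^*)^{\mathrm T}v\le\frac{2\sqrt2}{n}\|v\|_2 .
$$

Thus $\|v\|_2\le416R^2/n$. By Lemma 3.1, each final iterate is within $46R^2/n$ of its limit. In the original units, $\Delta_n(N_0)\le508\sqrt{d+1}\,eR^2/n$. Since $eR^2=B/(\lambda e)$, Lemma 2.1 applies. ∎

For an arbitrary number of iterations, the following much weaker bound holds.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d\ge0$ and $t\ge1$,*

$$
\Gamma_d(t)\le\sqrt{d+1}\,\exp\big(C\min\{t,\ R\log R\}\log R\big).
$$

*Proof.* Let $P,P'$ be the empirical measures of neighbouring datasets, and run (3) on $(1-\xi)P+\xi P'$ for $\xi\in[0,1]$. Each iterate and each weight is Lipschitz in $\xi$. Denote their derivatives, which exist almost everywhere, by dots. Differentiating (3) gives

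$$
A_t\dot\omega(t+1)=-\mathbb E[\dot w\,r^+\tilde x]-\frac{g_t}n,\qquad |\dot w|\le w(r)^2\,|\tilde x^{\mathrm T}\dot\omega(t)|, \tag{6}
$$

where $g_t$ is the difference of $w(r)r^+\tilde x$ between the two exchanged records.

Put $\sigma_t=\sqrt2\|s_t\|_2$ and $q=1-1/(7R)$. Since $|r^+-r|\le\sigma_t$, we have

$$
w(r)|r^+|\le1-w(r)+\sigma_t\le q(1+2\sigma_t),\qquad A_{t+1}\preceq(1+\sigma_t)A_t .
$$

In particular, $\|g_t\|_2\le2\sqrt2(1+2\sigma_t)$. Taking the inner product of (6) with $\dot\omega(t+1)$ and using the Cauchy–Schwarz inequality yields

$$
\|\dot\omega(t+1)\|_{(t+1)}\le(1+2\sigma_t)^{3/2}\Big(q\|\dot\omega(t)\|_{(t)}+\frac{13R}n\Big).
$$

As $\dot\omega(0)=0$, we obtain

$$
\|\dot\omega(t)\|_{(t)}\le\frac{91R^2}n\prod_{j<t}(1+2\sigma_j)^{3/2}.
$$

By Lemma 3.1, each $\log(1+2\sigma_j)$ is $O(\log R)$, and those with $j\ge42R\log R$ sum to $O(R)$. Passing to the $l_1$ norm and integrating over $\xi$ completes the proof. ∎

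### 3.2 Algorithm B: reweighting for the median

When $d=0$, the parameter $\lambda$ plays no role, and (1) is the smoothed Weiszfeld iteration on the line.

**Algorithm B:**

> **Inputs:** responses $y_1,\dots,y_n\in[-B,B]$, the constant $e$ and the number of iterations $t$.
>
> Set $\mu(0)=0$ and $\mu(j+1)=T(\mu(j))$, where
> $$T(\mu)=\mu+\frac{G(\mu)}{W(\mu)},\qquad G(\mu)=\sum_i\frac{y_i-\mu}{e+|y_i-\mu|},\qquad W(\mu)=\sum_i\frac1{e+|y_i-\mu|}.$$
>
> **Output** $\mu(t)$.

We place a small group of responses just behind each iterate. A run that is slightly ahead gives this group less weight, takes a longer step, and gets further ahead. The idea of placing curvature along the trajectory comes from [1].

**Theorem 3.3.** *There is an absolute constant $K$ such that, if $t\ge1$, $n\ge K^4t^2$ and $e\le B/(K^2t^{3/2})$, then for every $d\ge0$,*

$$
\Delta_n(t)\ge\frac{B}{K^2t^{3/2}}\,\min\Big\{\frac12,\ \frac{2^t}{n}\Big\}.
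$$

*In the two runs that give this bound, each of the $t$ steps is longer than $e$.*

*Proof.* It suffices to take $d=0$. In this proof we choose units in which $B=K^2t^{3/2}$, so $e\le1$. Write $\approx$ for equality up to a factor $1+O(1/K)$ with an absolute implied constant, and take $K$ large. Put

$$
s=K\sqrt t,\qquad a=n/B,\qquad p=\lceil32a/s\rceil .
$$

Then $B=Kst$ and $a/s\ge K$. Hence $p\le33a/s$, $tp\le33as/K^2$ and $as=n/(Kt)$.

For $(s_0,\dots,s_{t-1})\in[s/2,2s]^t$, let $z_j=\sum_{i<j}s_i$. Form a dataset consisting of:

- $p$ responses equal to $z_j-1$, for each $0\le j<t$;
- one response $Y\in[B/2,B]$;
- $n-tp-1$ responses equal to $\pm B$, where the number at $B$ minus the number at $-B$ is within $1$ of $as$.

Suppose $j<t$ and $|\mu-z_j|\le1/2$, so that $|\mu|\le2B/K$. The responses $\pm B$ and $Y$ contribute $\approx a$ to $W(\mu)$. Group $j$ is at distance at least $1/2$ from $\mu$, and group $i\ne j$ is at distance at least $|i-j|s/4$. So the groups contribute at most $p(2+8(1+\log t)/s)=O(a/K)$. Each response $\pm B$ contributes $\pm1+O(1/B)$ to $G(\mu)$, so $G(\mu)=as+O(a+tp+1)$. Therefore

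$$
W(\mu)\approx a,\qquad T(\mu)-\mu\approx s. \tag{7}
$$

Take $Y=B/2$. By (7), the continuous map $(s_j)_j\mapsto(T(z_j)-z_j)_j$ sends $[s/2,2s]^t$ into itself. Brouwer's theorem gives a fixed point, which we use from now on. For this dataset, $\mu(j)=z_j$ for all $j\le t$, and $s_j\approx s$.

For $|\mu-z_j|\le1/2$ and any $Y\in[B/2,B]$, differentiation gives

$$
T'(\mu)=\frac1{W(\mu)}\sum_i\frac{\operatorname{sgn}(\mu-y_i)\,(T(\mu)-y_i)}{(e+|\mu-y_i|)^2}.
$$

A term is negative only if $\mu<y_i<T(\mu)$. By (7), this can happen only for group $j+1$, which contributes at least $-8p/s$ to the sum. Group $j$ contributes at least $0.9ps/(5/2)^2\ge4.6a$. Hence $T'(\mu)\ge2$. Similarly,

$$
\frac{\partial T(\mu)}{\partial Y}=\frac{e+T(\mu)-\mu}{W(\mu)(e+Y-\mu)^2}\ge\frac{s}{2aB^2}\ge\frac4{nB}.
$$

Now regard $D_j=\mu(j)-z_j$ as a continuous function of $Y$. Whenever $j<t$ and $0\le D_j\le1/2$, the two derivative bounds give

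$$
D_{j+1}\ge2D_j+\frac{4(Y-B/2)}{nB}.
$$

Increase $Y$ from $B/2$ until either $\max_{j\le t}D_j=1/2$ or $Y=B$. At that moment $0=D_0\le\dots\le D_t$. In the first case $D_t=1/2$, and in the second $D_t\ge2(2^t-1)/n\ge2^t/n$. Only one record has changed, and by (7) all steps exceed $1\ge e$. Returning to the original units proves the theorem. ∎

Thus one record out of $n$ can move the result of $\log_2n$ iterations by a constant times $B/\log^{3/2}n$.

**Proposition 3.1.** *Fix $B,\lambda,d,\epsilon$ and $\delta<1$. Let $n=2^t$ and $e=B/(K^2t^{3/2})$. If Laplace noise of scale $o(\log^{-3/2}n)$ is added to $\omega(t)$, the result is not $(\epsilon,\delta)$-differentially private for large $t$. This remains true if the iteration stops early once a step is at most $\tau$, for any $\tau\le e$.*

*Proof.* Theorem 3.3 gives neighbouring datasets whose intercepts differ by at least $e/2$, and neither run stops early. The noise is $o(e)$ in probability. So the event that the released intercept exceeds the midpoint has probability tending to $1$ for one dataset and to $0$ for the other. ∎

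For these parameters, and any $v$ polynomial in $1/e$, the quantity (2) is $(\log n)^{O(1)}/n$. Hence Theorem 3.3 of [3] is false as stated, whether or not (2) is divided by $\epsilon$.

The construction sustains the growth for about $M^{2/3}$ steps, while Lemma 3.1 leaves room for about $M$. Without covariates, $2/3$ is the correct exponent.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $M$,*

$$
cM^{2/3}\le\log\Gamma_0\le CM^{2/3}\log^{4/3}M .
$$

*Proof.* For the lower bound, apply Theorem 3.3 with $t=\lfloor(M/K^2)^{2/3}\rfloor$ and $n$ large.

For the upper bound, we may take $\lambda=1/B$, so that $R=M$. All iterates lie in $[-M,M]$, so all weights are at least $1/(3M)$. Interpolate between neighbouring datasets as in Theorem 3.2, and put

$$
H_t=L''(\mu(t))=\mathbb Ew(r)^2,\qquad F_t=|L'(\mu(t))|=A_t|s_t|\le1 .
$$

Since $w(r)^2|r|=w(r)-w(r)^2$, equation (6) gives

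$$
|\dot\mu(t+1)|\le q_t|\dot\mu(t)|+\frac{12M^2}n,\qquad q_t=1+\frac{H_t}{A_t}(|s_t|-1).
$$

Here $1/(3M)\le H_t/A_t\le1$. Call step $t$ *long* if $|s_t|\ge1$. Other steps have $0\le q_t\le1$. By Lemma 3.1, after $t_0=O(M\log M)$ steps we have $|s_t|\le1/2$, and so $q_t\le1-1/(6M)$. Consequently, for every $t$,

$$
n|\dot\mu(t)|\le12M^2(t_0+6M)\prod_{j\text{ long}}q_j. \tag{8}
$$

To bound the product, consider only the steps up to the last long one. Call step $t$ a *crossing* if $\mu^*$ lies strictly between $\mu(t)$ and $\mu(t+1)$. At a crossing, $A_ts_t^2\ge F_t|\mu(t)-\mu^*|\ge\gamma_t$, so $\gamma_{t+1}\le\gamma_t/2$. At a long step, $\gamma_t\ge A_ts_t^2/2\ge1/(6M)$. Since $\gamma_0\le M$, there are $O(\log M)$ crossings, and each has $q_t\le2M$.

The other steps form $O(\log M)$ runs of consecutive steps. Within a run, the iterates approach $\mu^*$ monotonically, so $\sum|s_t|\le2M$ and $F_t$ is nonincreasing. Because $L''(\mu(t)+u)\ge H_t/(1+|u|)^2$, a long step in the run satisfies

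$$
F_t-F_{t+1}\ge H_t\int_0^1\frac{du}{(1+u)^2}=\frac{H_t}2,\qquad F_t\ge\frac1{3M}.
$$

Bound $1-F_{t+1}/F_t$ by $1$ for the last long step of the run, and by $\log(F_t/F_{t+1})$ for the others. This gives $\sum H_t/F_t\le2+2\log(3M)$ over the long steps of the run.

Now $q_t\le1+H_ts_t^2/F_t$ and $\log(1+u)\le3u^{1/3}$. Hölder's inequality over the same steps gives

$$
\sum\log q_t\le3\Big(\sum\frac{H_t}{F_t}\Big)^{1/3}\Big(\sum|s_t|\Big)^{2/3}=O(M^{2/3}\log^{1/3}M).
$$

Sum over the runs and crossings, insert the result in (8), and integrate over $\xi$. ∎

### 3.3 Algorithm C: a counter run by reweighting

In Theorem 3.3, every step uses up a new group of records. Covariates allow the same records to be used many times. As in [9], we force an optimization method to count: $O(b^3)$ distinct records will steer (1) through all values of a $k$-digit counter in base $b$. One more coefficient will amplify a perturbation at every step.

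Fix $k\ge2$ and a large integer $b$. In this subsection, implied constants depend only on $k$. A *state* is a pair $(m,u)$, with a pointer $m\in\{1,\dots,k\}$ and digits $u\in\{0,\dots,b-1\}^k$.

**Algorithm C:**

> Start from $m=1$, $u=0$, and repeat the following step.
>
> If $u_m<b-1$, increase $u_m$ by one, set $u_1,\dots,u_{m-1}$ to zero, and set $m=1$.
>
> Otherwise, increase $m$ by one if $m<k$, and stop if $m=k$.

Algorithm C makes at least $b^k$ steps. To represent it by regression coefficients, put

$$
\eta=\frac1{4(k+1)},\qquad J=\frac{24}\eta,\qquad h_m=b^6(J^2b)^{m-1},\qquad \alpha_m=Jh_m ,
$$

so that $h_{m+1}=Jb\alpha_m$. With $\mathbf e_0,\dots,\mathbf e_k$ the standard basis of $\mathbb R^{k+1}$, represent $(m,u)$ by

$$
\theta(m,u)=(h_m-h_1)\mathbf e_0+\sum_{i=1}^k\alpha_iu_i\mathbf e_i .
$$

The initial state is represented by $0$. Every visited state has $u_1=\dots=u_{m-1}=b-1$, so one step adds to $\theta$ the vector

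$$
s(m,u_m)=\begin{cases}\alpha_m\mathbf e_m-(b-1)\sum_{1\le i<m}\alpha_i\mathbf e_i-(h_m-h_1)\mathbf e_0,&u_m<b-1,\\[2pt](h_{m+1}-h_m)\mathbf e_0,&u_m=b-1.\end{cases}
$$

We use this formula to define $s$ at all states. Both $\theta$ and $s$ are $O(b^{k+6})$.

Call $x\in\mathbb R^{k+1}$ *local* if $\|x\|_1\le1$, each entry is zero or at least $\eta/2$, $x_0\ne0$, and the set $I=\{i\ge1:x_i\neq0\}$ has at most three elements. Then $z=x^{\mathrm T}\theta(m,u)$ depends only on the *local state* $(m,u_I)$, which takes at most $kb^3$ values. We have

$$
|x^{\mathrm T}s|\le h_{m+1}=O(bh_m),\qquad\text{and}\qquad x^{\mathrm T}s\ge6h_m\ \text{ if } m\in I. \tag{9}
$$

Indeed, if $m\in I$, then $x^{\mathrm T}s\ge\eta\alpha_m/2-h_m$ in the first case of the formula for $s$, and $x^{\mathrm T}s\ge\eta h_{m+1}/4$ in the second.

Call a scalar or vector function of the state *small* if it equals $\sum_{j=1}^k\varphi_j(m,u_m,u_j)$ with every $\varphi_j=O(1/b)$. These are the errors that we will be able to cancel exactly.

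**Lemma 3.2.** *Let $x$ be local. Let $z$ be its value at a local state with pointer $m$, and let $z'$ range over its values at the other local states, with pointers $m'$. Then*

$$
|z-z'|\ge\frac{\eta b^6}8,\qquad \sum_{z'}\frac1{h_{m'}|z-z'|}=O\Big(\frac1{b^3h_m}\Big),
$$

*and the function $S_x=\sum_{z'}\operatorname{sgn}(z-z')/h_{m'}$ is small.*

*Proof.* Write

$$
z-z'=x_0(h_m-h_{m'})+\sum_{i\in I}x_i\alpha_i(u_i-u_i'),
$$

and let $\ell=\max(m,m')$. If the first term is nonzero, its absolute value lies in $[\eta h_\ell/4,h_\ell]$. If term $i$ is nonzero, its absolute value lies in $[\eta\alpha_i/2,b\alpha_i]$.

Order the terms by their scales $h_1<\alpha_1<h_2<\alpha_2<\cdots$. By the choice of $J$, the highest nonzero term is at least six times each of the at most three others in absolute value. So it determines the sign of $z-z'$, and $|z-z'|$ is at least half of its size. This gives $|z-z'|\ge\eta b^6/8$ always, and $|z-z'|\ge\eta h_m/8$ if $m'\ne m$. In both cases $h_{m'}|z-z'|\ge\eta b^6h_m/8$, which proves the second claim.

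For the last claim, fix $m'$. Let $I'=I$ if $m'=m$, and $I'=\{i\in I:i\ge\ell\}$ otherwise. Grouping the vectors $u_I'$ by the largest $i\in I'$ with $u_i'\ne u_i$ gives

$$
\sum_{u'_I}\operatorname{sgn}(z-z')=\sum_{i\in I'}b^{|\{j\in I:\,j<i\}|}(2u_i-b+1)+b^{|I\setminus I'|}\operatorname{sgn}(m-m').
$$

Each term is at most $b^3$ in absolute value and depends only on $m$ and at most one digit. Divide by $h_{m'}\ge b^6$ and sum over $m'$. ∎

The next lemma lets us prescribe exactly what a family of records with a common covariate vector contributes to (3).

**Lemma 3.3.** *Let $z_1,\dots,z_N$ be real numbers, and let $\nu_j,a_j>0$ satisfy*

$$
2\le\frac{\nu_j}{a_j}\le\frac14\min_{i\ne j}|z_i-z_j|,\qquad \sum_{i\ne j}\frac{\nu_i}{|z_i-z_j|}\le\frac{a_j}8 .
$$

*Then there are responses $y_j^\pm=z_j\pm p_j^\pm$ with $p_j^\pm\in[1,2\nu_j/a_j]$ such that, for all $j$ and all real $D$,*

$$
\sum_{i,\pm}\frac{\nu_i}2\,w(z_j-y_i^\pm)\,(z_j+D-y_i^\pm)=\sum_{i\ne j}\nu_i\operatorname{sgn}(z_j-z_i)+a_jD .
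$$

*Proof.* Let $(p_j^\pm)$ lie in the stated box. For $i\ne j$, both $y_i^\pm$ lie on the same side of $z_j$ as $z_i$, at distance at least $|z_i-z_j|/2$. Let $Q_j^+$ and $Q_j^-$ be the sums of $\frac{\nu_i}2w(z_j-y_i^\pm)$ over those responses with $i\ne j$ lying to the right and to the left of $z_j$. Then $0\le Q_j^\pm\le a_j/4$. So the continuous map

$$
p_j^\pm\mapsto\frac{\nu_j}{a_j-2Q_j^\pm}-1
$$

sends the box into itself, and has a fixed point by Brouwer's theorem. There, the sum of mass times weight on each side of $z_j$, now including $y_j^\pm$, is exactly $a_j/2$. The identity follows from $w(r)r=\operatorname{sgn}(r)(1-w(r))$. ∎

**Theorem 3.5.** *For every $d\ge4$ there is $M_0(d)$ such that, if $M\ge M_0(d)$, then*

$$
\Gamma_d(t)\ge M^{4t/(d+5)}\qquad\text{for all }1\le t\le\tfrac12M^{1-7/(d+5)} .
$$

*Proof.* Let $k=d-2$ and $b=\lfloor M^{1/(k+7)}\rfloor$, and write $\beta=(\theta,\zeta)\in\mathbb R^{k+1}\times\mathbb R$. It suffices to prove $\Gamma_d(t)\ge b^{5t}$ for $1\le t\le b^k$.

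We specify records with positive masses, of total mass $Z$, and normalize them to a probability measure. Each record $(x,y)$ is understood to be split equally between $(x,y)$ and $(-x,-y)$. This keeps $\mu(t)=0$ and leaves the equations for $\beta$ unchanged, so the intercept can be ignored.

The *force* of a family of records at a state is the $\theta$-component of $\sum\text{mass}\cdot w(r)r^+x$, where $r$ and $r^+$ are evaluated at $(\theta,0)$ and $(\theta+s,0)$. The $\theta$-component of (3) holds for this step exactly when

$$
\text{total force}+Z\kappa(\theta+s)=0. \tag{10}
$$

*Step 1: the records.* Put $\bar a_m=1/(b^2h_m)$. There are three kinds of records. Only the second has a nonzero covariate in the $\zeta$-coordinate.

(a) *Driving records.* For $0\le i\le k$, take $(\mathbf e_i,M)$ with mass $1$. Its force is

$$
\frac{\theta_i+s_i-M}{1+M-\theta_i}\,\mathbf e_i .
$$

Since $M\ge b^{k+7}$, these forces sum to $-\mathbf 1$ plus a small function, where $\mathbf 1=\sum_i\mathbf e_i$.

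(b) *Amplifying records.* The vector $x^\circ=(\mathbf e_0+\mathbf e_1)/3$ is local. For each of its local states, with pointer $m$ and value $z$, take two records with covariates $(x^\circ,\pm\frac13)$, response $z-1$ and mass $\bar a_m/2$ each.

At any state, the pair belonging to the current local state has $r=1$. By Lemma 3.2, the other pairs satisfy

$$
\sum\text{mass}\cdot w(r)=O(\bar a_mb^{-3}). \tag{11}
$$

Since $w(r)|r^+|\le1+w(r)|x^{\circ\mathrm T}s|$, the force of these records is $O(b^{-7}+\bar a_mbh_m)=O(1/b)$. It depends only on $(m,u_m,u_1)$, so it is small.

(c) *Steering records.* For each triple $(\ell,j,i)$ with $1\le\ell,j\le k$ and $0\le i\le k$, take a separate family of records with the local covariate vector

$$
x=x_{\ell ji}=\tfrac12\big(\mathbf e_i+\eta(\mathbf e_0+\mathbf e_\ell+\mathbf e_j)\big).
$$

Let $c_{ji}(m,u_m,u_j)\in[0,2]$ be numbers to be chosen in Step 2. The responses and masses are obtained by applying Lemma 3.3 to the values $z$ of the local states of $x$, with

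$$
\nu=\frac1{h_m},\qquad a=\begin{cases}\bar a_m+\dfrac{c_{ji}(m,u_m,u_j)}{x^{\mathrm T}s(m,u_m)},&m=\ell,\\[6pt]\bar a_m,&m\ne\ell.\end{cases}
$$

Since $\ell,j\in I$, this $a$ is a function of the local state. By (9), $2\le\nu/a\le b^2$. So Lemma 3.2 verifies the hypotheses of Lemma 3.3 for large $b$.

The force of this family is therefore $(S_x+\bar a_mx^{\mathrm T}s)x$, plus $c_{ji}x$ when $m=\ell$. The first part is small by Lemma 3.2 and (9), and does not depend on the numbers $c_{ji}$.

All covariate vectors have $l_1$ norm at most $1$, and all responses lie in $[-M,M]$ for large $b$. The total mass $Z=k+1+O(b^{-3})$ does not depend on the $c_{ji}$. Since $\kappa\le1/(2M)$, the term $Z\kappa(\theta+s)$ is also small.

*Step 2: the iteration follows the counter.* By Step 1, the left side of (10) equals

$$
-\mathbf 1+\sum_{j=1}^k\varphi_j(m,u_m,u_j)+\sum_{j=1}^k\sum_{i=0}^kc_{ji}(m,u_m,u_j)\,x_{mji},
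$$

where the vectors $\varphi_j=O(1/b)$ do not depend on the $c_{ji}$. For each $j$, put $v=\mathbf 1/k-\varphi_j$ and choose

$$
(c_{j0},\dots,c_{jk})=2v-\frac{2\eta\,\mathbf 1^{\mathrm T}v}{1+3\eta}(\mathbf e_0+\mathbf e_m+\mathbf e_j).
$$

This depends only on $(m,u_m,u_j)$. Its entries lie between $1/k-O(1/b)$ and $2/k+O(1/b)$, hence in $[0,2]$. Substitution gives $\sum_ic_{ji}x_{mji}=v$, so (10) holds at every state.

The $\zeta$-component of (3) holds at $\zeta=0$, because the two records of each amplifying pair cancel. Since (3) has a unique solution, for $t\le b^k$ we have $\zeta(t)=0$, and $\theta(t)$ represents the state of Algorithm C after $t$ steps.

*Step 3: amplification.* Add a record with covariates $(0,\dots,0,1)$, response $1$ and mass $\xi\ge0$. This changes the probability measure by at most $\xi$ in total variation. No residual vanishes along the trajectory of Step 2, so the iterates are differentiable at $\xi=0$.

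Differentiate the $\zeta$-component of (3) there. The terms containing $\dot\theta$ cancel within each amplifying pair, and we obtain

$$
U_t\,\dot\zeta(t+1)=V_t\,\dot\zeta(t)+\tfrac92,
$$

where

$$
U_t=9Z\kappa+\sum\text{mass}\cdot w(r),\qquad V_t=\sum\text{mass}\cdot\operatorname{sgn}(r)\,w(r)^2\,r^+ .
$$

Both sums are over the amplifying records.

Let $m$ be the current pointer and $D=x^{\circ\mathrm T}s$. The formula for $s$ shows that $|D|\ge h_m/6$ in every case. The current pair has $r=1$ and $r^+=1+D$. By (11), for large $b$,

$$
0<U_t\le\frac{\bar a_m}2+O(\bar a_mb^{-3}+M^{-1})\le b^{-8},
$$

$$
|V_t|\ge\frac{\bar a_m|1+D|}4-O\big(\bar a_mb^{-3}(1+|D|)\big)\ge\frac{\bar a_m|D|}5\ge\frac1{30b^2}.
$$

Since $\dot\zeta(0)=0$, we have $\dot\zeta(1)\ge b^8$. If $|\dot\zeta(t)|\ge b^5$, then $|V_t\dot\zeta(t)|\ge9$, and so

$$
|\dot\zeta(t+1)|\ge\frac{|V_t|}{2U_t}|\dot\zeta(t)|\ge\frac{b^6}{60}|\dot\zeta(t)|\ge b^5|\dot\zeta(t)| .
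$$

Hence $|\dot\zeta(t)|\ge b^{5t}$ for $1\le t\le b^k$. Lemma 2.2 gives $\Gamma_d(t)\ge|\dot\zeta(t)|$, which completes the proof. ∎

## 4 Summary of results

Table 1 collects the bounds for fixed $B$, $\lambda$ and $d$ as $M=B/e\to\infty$. For comparison, (2) would imply $\log\Gamma_d=O(\log M)$.

**Table 1.** Bounds on $\log\Gamma_d$, up to constant factors

| Covariates | Lower bound | Upper bound |
|---|---|---|
| $d=0$ | $M^{2/3}$ | $M^{2/3}\log^{4/3}M$ |
| $1\le d\le15$ | $M^{2/3}$ | $M\log^2M$ |
| $d\ge16$ | $M^{1-7/(d+5)}\log M$ | $M\log^2M$ |

The exponent of $M$ is therefore $2/3$ without covariates and tends to $1$ as the number of covariates grows. For $d\ge4$, Theorems 3.2 and 3.5 also give $\log\Gamma_d(t)=\Theta(t\log M)$ throughout the range of Theorem 3.5.

The exact exponent for a fixed $d\ge1$ is not determined here. Theorem 3.5 concerns the supremum over $n$, whereas Theorem 3.3 already applies when $n$ is of order $t^2$. The constants have not been optimized, so no claim is made about the particular parameter values simulated in [3].
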